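\documentclass[journal,onecolumn,letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\lo}{\underline{\alpha}}
\newcommand{\hi}{\overline{\alpha}}

\begin{document}
\title{\huge Spatial Coupling Has No Universal Threshold for Verification-Based Recovery at Large Degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spatial coupling raises the threshold of iterative erasure decoding to a value that, for wide coupling windows, does not depend on the shape of the window. We show that verification-based recovery in noiseless compressed sensing behaves differently. We consider i.i.d.\ signals with continuously distributed non-zero elements, and coupled regular graphs whose degrees grow at a fixed ratio $\delta$. We study the density evolution thresholds of the LM algorithm, the node-based SBB algorithm, and the message-based version of SBB.

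For a geometric window we find all three limiting thresholds in closed form. The one for SBB is $\big(1+2\delta-\sqrt{(1+2\delta)(1-\delta)}\big)/3$. For the usual uniform window we prove that, at every $\delta\in(0,1)$, the LM threshold is strictly larger and the message-based threshold is strictly smaller. The SBB threshold is larger for small $\delta$ and smaller for $\delta$ near one. As $\delta\to0$, the two LM thresholds behave like $\delta/\ln(1/\delta)$ and $\delta^2$. The gaps persist at every sufficiently large fixed degree, however wide the window is.
\end{abstract}

\section{Introduction}
In compressed sensing, a signal of length $n$ with $k$ non-zero elements is recovered from $m<n$ linear measurements \cite{D06,CRT06}. When the sensing matrix is sparse and there is no noise, this can be done by \textit{verification-based} (VB) algorithms \cite{LM05,SBB06,ZP12}, which only subtract and compare numbers. Their performance at a given \textit{compression ratio} $m/n$ is measured by the \textit{success threshold}, the largest density $k/n$ that they can recover as $n\to\infty$.

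Eftekhari, Banihashemi and Lambadaris \cite{EBL10} computed success thresholds of node-based VB algorithms on random regular graphs. They noted that even a decoder that knows the support stays well below the limit $m/n$ on such graphs. The full versions of the algorithms are analyzed in \cite{ZP11,EHBL12}. Better graphs have been sought in two ways. The first is numerical optimization of irregular degree distributions \cite{ZP11,EBL12}. The second is \textit{spatial coupling}, in which copies of a regular graph are placed along a line and their edges are spread over a window. Kudekar and Pfister \cite{KP10} showed numerically that coupling improves the threshold of message-based verification.

For erasure decoding, the effect of coupling is well understood. As the window widens, the threshold tends to a number that can be computed from the uncoupled graph, whatever the shape of the window \cite{KRU11,KRU15}. This is called \textit{threshold saturation}. It is natural to ask for the corresponding number for VB algorithms.

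Our main goal is to show that at large degrees there is no such number. We treat three algorithms, called LM, SBB and MB below. The non-zero signal elements have a density, and thresholds are understood in the sense of density evolution. We let the window widen first, and then let the degrees grow at a fixed ratio $\delta$. In this regime we prove the following.
\begin{enumerate}
\item With a geometric window, the three thresholds converge to explicit algebraic functions of $\delta$ (Theorem \ref{geo}).
\item With the uniform window, LM does strictly better and MB does strictly worse, at every $\delta$. SBB does better for small $\delta$ and worse for $\delta$ near one. For LM the ratio of the two thresholds is unbounded as $\delta\to0$ (Theorem \ref{uni}).
\end{enumerate}
In particular, the threshold of the standard coupled ensemble is not a barrier for MB, the algorithm studied in \cite{KP10}. At large degrees it can be exceeded by reshaping the window, with no change in the degrees or in the limiting compression ratio.

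Section \ref{back} describes the graphs and the earlier work on coupling. Section \ref{alg} gives the signal model and the algorithms. Section \ref{frame} reduces the problem to finding standing waves of a limiting system. Sections \ref{secgeo} and \ref{secuni} treat the two windows, and Section \ref{num} gives numerical values. One approximation lemma is proved in the Appendix.

\section{Background}\label{back}
\subsection{Coupled Sensing Graphs}
Signal elements are \textit{variable nodes} and measurements are \textit{check nodes}. The value of a check node is the sum of its neighbors.

A \textit{window} is a symmetric probability vector $(\omega_j)_{|j|\le w}$. Each position $1,\dots,L$ holds $M$ variable nodes of degree $d_v$. Each position $1-w,\dots,L+w$ holds $Md_v/d_c$ check nodes with $d_c$ sockets each. The edges leaving position $i$ are split uniformly at random into groups of sizes $(\omega_j+o(1))Md_v$, with the same sizes at every position. Group $j$ goes to check position $i+j$. The edges arriving at a check position are placed in its sockets by a uniformly random injection, so some sockets near the ends stay empty. The compression ratio is $(d_v/d_c)(1+2w/L)$, which tends to $d_v/d_c$ as $L\to\infty$.

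We compare two windows:
\[
\textit{uniform: }\ \omega_j=\frac1{2w+1},\qquad\qquad \textit{geometric: }\ \omega_j\propto e^{-d_v|j|/w}.
\]
The first gives the standard ensemble of \cite{KRU11}. For fixed degrees, each of the two is a fixed shape that is sampled more and more finely as $w\to\infty$.

\subsection{Threshold Saturation}
Kudekar, Richardson and Urbanke \cite{KRU15} showed that the coupled threshold of a scalar recursion is given by an area condition that does not involve the window. The Genie, XH \cite{XH07} and simplified SBB algorithms of \cite{EBL10} lead to scalar recursions. Saturation is also known for vector recursions that have a potential function \cite{YJNP12}. The algorithms below verify zero and non-zero elements by different rules that feed each other, and no potential is known for them.

Two earlier observations are close to ours. For counter braids, Rosnes and Graell i Amat \cite{RG18} found numerically a gap between the coupled threshold and the area threshold. For erasure decoding, non-uniform windows are known to help when $w$ is small \cite{SAJ17}, but that gain disappears as $w\to\infty$. The differences proved here do not.

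\section{Input Distribution and Recovery Algorithms}\label{alg}
The signal elements are independent. Each is zero with probability $1-\alpha$, and is otherwise drawn from a fixed density. We call $\alpha$ the \textit{density factor}.

When a variable node is verified, its value is subtracted from its check nodes and it is removed. There are three verification rules \cite{EHBL12}.
\begin{itemize}
\item \textbf{ZCN.} The neighbors of a check node with value zero are verified as zero.
\item \textbf{D1CN.} The neighbor of a check node of degree one is verified with the value of that check node.
\item \textbf{ECN.} If two check nodes have the same non-zero value, the nodes adjacent to only one of them are verified as zero. If they have a single common neighbor, it is verified with that value.
\end{itemize}

The \textbf{LM} algorithm applies ZCN and D1CN in every iteration. The \textbf{SBB} algorithm applies all three rules. These are the full algorithms, called LM1 and LM2-NB in \cite{ZP11}.

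The \textbf{MB} algorithm, called LM2-MB in \cite{ZP11}, is the message-based version of SBB. A variable node sends either a verified value or the unverified value $0$. A check node replies with its measurement minus its other inputs, and marks the reply as verified if all these inputs are. A variable node sends a verified value on an edge if, among the replies on its other edges, one is verified, one is zero, or two agree. The node itself is verified by the same test applied to all its replies.

As in \cite{EBL10}, an algorithm \textit{succeeds} if the expected fraction of unverified nodes tends to zero when first $M\to\infty$ and then the number of iterations tends to infinity. Let $\alpha^*(d_v,d_c,w)$ be the supremum of the density factors at which it succeeds for every $L$. For $\delta\in(0,1)$ put $d_c=\lceil d_v/\delta\rceil$ and
\[
\lo(\delta)=\liminf_{d_v\to\infty}\,\liminf_{w\to\infty}\alpha^*(d_v,d_c,w),\qquad
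\hi(\delta)=\limsup_{d_v\to\infty}\,\limsup_{w\to\infty}\alpha^*(d_v,d_c,w).
\]
These quantities depend on the algorithm and on the shape of the window.

\section{Asymptotic Analysis Framework}\label{frame}
\subsection{Density Evolution}
Write $\av f_i=\sum_j\omega_jf_{i+j}$. A \textit{profile} is a triple $(x,y,z)$ of functions of the position, with values in $[0,1]$ and with $z\le y$. Given a profile, put $p=\alpha\av y$, $p'=\alpha\av z$, $q=(1-\alpha)\av x$, and
\begin{equation}\label{chk}
\kappa_1=(1-p)^{d_c-1},\qquad \kappa_2=(1-p-q)^{d_c-1},\qquad \kappa_3=\kappa_1+(d_c-1)(p-p')(1-p)^{d_c-2}.
\end{equation}
The \textit{image} of the profile is given by $\tilde z=(1-\av{\kappa_1})^{d_v-1}$ and
\begin{equation}\label{var}
\begin{aligned}
\tilde x&=\begin{cases}\tilde z&\text{(LM, MB)},\\ (1-\av{\kappa_3})^{d_v-1}&\text{(SBB)},\end{cases}\\
\tilde y&=\begin{cases}(1-\av{\kappa_2})^{d_v-1}&\text{(LM)},\\ \tilde z+(d_v-1)\av{\kappa_1-\kappa_2}(1-\av{\kappa_1})^{d_v-2}&\text{(MB, SBB)}.\end{cases}
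\end{aligned}
\end{equation}
\textit{Density evolution} starts from $x=y=z=1$ on $1,\dots,L$ and iterates this map, keeping the profile equal to zero at all other positions.

Differentiation shows that the $\kappa_j$ are non-increasing in $p,p',q$ when $p'\le p$. It also shows that the image is non-increasing in the $\av{\kappa_j}$ when $\av{\kappa_2}\le\av{\kappa_1}$. The map is therefore monotone in the profile. All iterates satisfy $x\le z\le y$, so they are also non-decreasing in $\alpha$.

For LM and MB this is the coupled form of the recursions in \cite{LM05}. The proof below also covers the node-based SBB.

\begin{lemma}\label{de}
If density evolution tends to zero, the algorithm succeeds. If some $z_i$ stays bounded away from zero, it fails.
\end{lemma}
\begin{IEEEproof}
As $M\to\infty$, the neighborhood of a variable node converges to a random tree in which each edge independently has displacement $j$ with probability $\omega_j$ \cite{RU01,KRU11}. A fixed number of iterations depends on a bounded neighborhood. So it suffices to decide whether the root of this tree is ever verified.

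Almost surely, a check node has value zero only if it has no unverified non-zero neighbor, and two check nodes agree only if they have the same such neighbors \cite[Theorem 1]{EBL10}. On a tree, ECN therefore verifies a non-zero node exactly when it is the only unverified non-zero neighbor of two check nodes. The zeros found by ECN are then also found by ZCN.

Let $c$ be a check node adjacent to $v$. Call another neighbor of $c$ \textit{known} if it is eventually verified when $c$ is deleted. We say that $c$ is
\begin{itemize}
\item \textit{clean} for $v$ if all its other non-zero neighbors are known;
\item \textit{resolved} for $v$ if all its other neighbors are known;
\item \textit{releasing} for $v$ if it is clean, or if exactly one other non-zero neighbor $u$ is not known and some check node other than $c$ is clean for $u$.
\end{itemize}

While a non-zero node $v$ is unverified, no rule can use an adjacent check node to verify another node. Hence LM verifies $v$ if and only if $v$ has a resolved check node. SBB verifies $v$ if and only if $v$ has a resolved check node or two clean ones.

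While a zero node $v$ is unverified, an adjacent check node $c$ cannot verify another node by D1CN. Until its value is zero, $c$ can be used only by ECN, and only for its last unverified non-zero neighbor. Hence LM verifies $v$ if and only if $v$ has a clean check node, and SBB does so if and only if $v$ has a releasing one.

In MB, a reply is eventually correct exactly when its check node is clean, and eventually verified exactly when it is resolved. So MB treats zero nodes as LM does, and non-zero nodes as SBB does.

These statements also hold in each branch of the tree. For a node with one check node deleted, let $x$ and $y$ be the probabilities that it is not verified, given that it is zero and non-zero respectively. Let $z$ be the probability that it has no clean check node. The branches are independent, so $\kappa_1,\kappa_2,\kappa_3$ are the probabilities of being clean, resolved and releasing, and \eqref{var} holds. Every verification rests on finitely many earlier ones, so these probabilities are the limits of density evolution.

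If the limit is zero, then $\kappa_2=1$ and the root is verified. If the limit has $z_i>0$, then $\av{\kappa_1}_i<1$. With positive probability, a non-zero node at position $i$ then has no clean check node and is never verified.
\end{IEEEproof}

\subsection{Large Degrees and Standing Waves}
At large degrees, a check node becomes clean only when the decoding front has almost crossed its window. So only the extreme end of the window matters. We describe this end by
\[
g(u)=\mathbf 1\{u\ge0\}\ \ \text{(uniform)},\qquad g(u)=e^u\ \ \text{(geometric)},\qquad G(u)=\int_{-\infty}^u g .
\]
For $a,b>0$ consider the following equations for functions on $\mathbb R$. Here $a$ and $b$ play the roles of $\alpha/\delta$ and $(1-\alpha)/\delta$.
\begin{gather}
(U,V,W)(t)=\int (ay,\,az,\,bx)(t+u)\,g(u)\,du,\label{w1}\\
k_1=e^{-U},\quad k_2=e^{-U-W},\quad k_3=e^{-U}(1+U-V),\qquad A_j(s)=\int k_j(s-u)\,g(u)\,du,\label{w2}\\
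z=e^{-A_1},\qquad
x=\begin{cases}e^{-A_1}&\text{(LM, MB)},\\ e^{-A_3}&\text{(SBB)},\end{cases}\qquad
y=\begin{cases}e^{-A_2}&\text{(LM)},\\ e^{-A_1}(1+A_1-A_2)&\text{(MB, SBB)}.\end{cases}\label{w3}
\end{gather}
A \textit{standing wave at $(a,b)$} is a solution in which $x,y,z$ are positive, continuous and non-increasing, tend to $1$ at $-\infty$, and satisfy $y(s)\le e^{-cG(s)}$ for some $c>0$ and all large $s$. The equations imply $x\le z\le y$.

To relate this system to finite degrees, write $d=d_v$ and define a function $g_d$ with center $u_d$ and half-width $\rho_d$ as follows.
\begin{itemize}
\item Uniform window: $u_d=\rho_d=(d-1)/2$, and $g_d(u)=1$ for $|u-u_d|\le\rho_d$.
\item Geometric window: $\rho_d=d$, $2e^{u_d}(1-e^{-d})=d-1$, and $g_d(u)=e^{u_d-|u-u_d|}$ for $|u-u_d|\le\rho_d$.
\end{itemize}
Elsewhere $g_d=0$. In both cases
\begin{equation}\label{gd}
g_d\le g,\qquad \int g_d=d-1,\qquad G(u_d)\ge\frac{d-1}2,\qquad \int_{-\infty}^{u_d}(g-g_d)\le de^{-d}.
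\end{equation}
The \textit{continuous image} of a profile on $\mathbb R$ is defined by \eqref{chk} and \eqref{var}, with the averages replaced by
\[
\frac1{d-1}\int f(t+u)\,g_d(u)\,du\quad\text{at check nodes},\qquad \frac1{d-1}\int\kappa_j(s-u)\,g_d(u)\,du\quad\text{at variable nodes}.
\]

Let $\Delta=\rho_d/w$. Place variable position $i$ at $s_0+i\Delta$ and check position $i$ at $s_0+i\Delta-u_d$. The discrete averages are then Riemann sums for the continuous ones. So for fixed $d$ and a uniformly continuous profile, the discrete image converges to the continuous image as $w\to\infty$, uniformly in $i$ and $s_0$.

\begin{lemma}\label{approx}
Let $(x,y,z)$ be a standing wave at $(a,b)$ and let $0<\eta<1$. For $f\in\{x,y,z\}$ put $f^\pm=(1\pm\eta)f\pm d^{-2}$. Let $[f^\pm]$ be $f^\pm$ clipped to $[0,1]$, and let $\tilde f^\pm$ be the corresponding component of the continuous image of $([x^\pm],[y^\pm],[z^\pm])$. For all large $d$:
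\begin{enumerate}
\item if $(1+\eta)\alpha<a\delta$ and $(1+\eta)(1-\alpha)<b\delta$, then $\tilde f^+\le f^+-d^{-2}/2$ on $\mathbb R$;
\item if $(1-\eta)\alpha>a\delta$ and $(1-\eta)(1-\alpha)>b\delta$, then $\tilde f^-\ge f^-+d^{-2}/2$ on $\mathbb R$.
\end{enumerate}
\end{lemma}
The proof is in the Appendix. We use the lemma in the standard comparison argument for monotone recursions.

\begin{theorem}\label{comp}
Suppose that there is a standing wave at $(a,b)$ for a given algorithm and window, and let $\alpha,\delta\in(0,1)$.
\begin{enumerate}
\item If $\alpha<a\delta$ and $1-\alpha<b\delta$, then $\lo(\delta)>\alpha$.
\item If $\alpha>a\delta$ and $1-\alpha>b\delta$, then $\hi(\delta)<\alpha$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Both hypotheses are open conditions on $\alpha$, so it is enough to prove the non-strict inequalities. Choose $\eta$ as in Lemma \ref{approx} and fix a large $d$.

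1) The functions $f^+$ are uniformly continuous. So for large $w$, the discrete image of the clipped profile at any point $s$ is at most $[f^+](s+\Delta)$. Given $L$, choose $s_0$ so negative that $[f^+]=1$ on the whole chain. By monotonicity, after $\ell$ iterations
\[
f_i\le[f^+]\big(s_0+(i+\ell)\Delta\big),\qquad f\in\{x,y,z\}.
\]
Eventually all entries are therefore at most $2d^{-2}$.

If all entries are at most $\xi\le2d^{-2}$, then $\kappa_2\ge1-d_c\xi$. Each component of the image is at most $(1-\av{\kappa_2})^{d-1}\le(d_c\xi)^{d-1}\le\xi/2$. Hence density evolution tends to zero, for every $L$.

2) Reflect the profile about a point $s_1$ by putting $\hat f(s)=f^-(s_1+|s-s_1|)$. The clipped functions $[\hat f]$ have compact support. The image at $s$ depends continuously on the profile within distance $2\rho_d$ of $s$. On $[s_1-2\rho_d,\infty)$, the difference $\hat f-f^-$ tends uniformly to zero as $s_1\to-\infty$.

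Thus, for very negative $s_1$, the continuous image of the reflected profile is at least $\hat f+d^{-2}/4$ for $s\ge s_1$. The same holds for $s\le s_1$ because the window is symmetric. For large $w$, the discrete image is then at least $[\hat f]$.

Choose $s_0$ and $L$ so that the chain covers the supports. By induction, density evolution never falls below $([\hat x],[\hat y],[\hat z])$, and $\hat z>0$ near $s_1$. By Lemma \ref{de} the algorithm fails at $\alpha$. By monotonicity it also fails at every larger density factor.
\end{IEEEproof}

\section{Success Thresholds for the Geometric Window}\label{secgeo}
\begin{theorem}\label{geo}
For the geometric window and every $\delta\in(0,1)$ we have $\lo(\delta)=\hi(\delta)=\gamma(\delta)$, where
\begin{gather*}
\gamma_{\rm LM}(\delta)=\frac{1+\delta-\sqrt{(1-\delta)(1+3\delta)}}2,\qquad
\gamma_{\rm MB}(\delta)=\frac{1+\delta-\sqrt{1-\delta^2}}2,\\
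\gamma_{\rm SBB}(\delta)=\frac{1+2\delta-\sqrt{(1+2\delta)(1-\delta)}}3 .
\end{gather*}
\end{theorem}
\begin{IEEEproof}
For $g(u)=e^u$ we have $\int f(t+u)g(u)\,du=e^{-t}\int f(s)e^s\,ds$. So $U$, $V$ and $W$ are multiples of $e^{-t}$. We look for a wave with
\[
U=e^{-t},\qquad V=ae^{-t},\qquad W=\nu e^{-t},
\]
where $0<a<1$ and $\nu>0$. Put $\theta=1/(1+\nu)$. Then \eqref{w2} gives
\[
A_1=e^s,\qquad A_2=\theta e^s,\qquad A_3=(2-a)e^s .
\]
The functions defined by \eqref{w3} have the monotonicity, limits and decay required of a standing wave. It remains to check \eqref{w1}.

Since $\int ze^s\,ds=1$, the equation for $V$ holds. The equation for $W$ says that $\nu=b$ for LM and MB, and that $\nu=b/(2-a)$ for SBB. Finally, $\int ye^s\,ds$ equals $1/\theta$ for LM and $2-\theta$ for MB and SBB. Hence there is a standing wave whenever $0<a<1$ and
\begin{equation}\label{curves}
\begin{aligned}
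&a(1+b)=1 &&\text{(LM)},\\
&a(2-\theta)=1\ \text{ with }\ \theta=\frac1{1+b}&&\text{(MB)},\\
&a(2-\theta)=1\ \text{ with }\ \theta=\frac{2-a}{2-a+b}&&\text{(SBB)}.
\end{aligned}
\end{equation}
With $a=\alpha/\delta$ and $b=(1-\alpha)/\delta$, these conditions become
\[
\alpha^2-(1+\delta)\alpha+\delta^2=0,\qquad 2\alpha^2-2(1+\delta)\alpha+\delta(1+\delta)=0,\qquad 3\alpha^2-2(1+2\delta)\alpha+\delta(1+2\delta)=0 .
\]
Each quadratic is positive at $\alpha=0$ and negative at $\alpha=\delta$. Its smaller root, which is $\gamma(\delta)$, therefore has $0<a<1$.

Each $\gamma$ is strictly convex on $[0,1]$, with $\gamma(0)=0$, $\gamma'(0)\ge0$ and $\gamma(1)=1$. So it is an increasing bijection. For any $\alpha\in(0,1)$ there is thus a standing wave at $(\alpha,1-\alpha)/\gamma^{-1}(\alpha)$. Theorem \ref{comp} gives $\lo(\delta)>\alpha$ if $\alpha<\gamma(\delta)$, and $\hi(\delta)<\alpha$ if $\alpha>\gamma(\delta)$.
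\end{IEEEproof}

The function $\gamma_{\rm LM}$ is the threshold that Luby and Mitzenmacher \cite{LM05} obtained for LM from irregular graphs designed for the erasure channel. We do not know of earlier closed forms like the other two.

\section{Success Thresholds for the Uniform Window}\label{secuni}
For the uniform window, \eqref{w1} and \eqref{w2} read
\[
(U,V,W)(t)=\int_t^\infty(ay,az,bx),\qquad A_j(s)=\int_{-\infty}^sk_j .
\]
We cannot solve this system explicitly. We construct a solution by a fixed point argument, with $v=V(t)$ as the independent variable, and then compare it with \eqref{curves}.

Let $\phi(H)=e^H$ for LM, and $\phi(H)=1+H$ for MB and SBB. Given $\epsilon>0$, consider the following equations for functions of $v\ge0$:
\begin{gather}
U(v)=\int_0^v\phi(H),\qquad W(v)=\epsilon\int_0^ve^{-K},\qquad Z(v)=\int_0^ve^{-U},\label{f1}\\
H(v)=\int_v^\infty\big(1-e^{-W(u)}\big)\frac{e^{-U(u)}}{Z(u)}\,du,\qquad
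K(v)=\int_v^\infty\big(U(u)-u\big)\frac{e^{-U(u)}}{Z(u)}\,du.\label{f2}
\end{gather}
For LM and MB the last equation is replaced by $K=0$.

\begin{lemma}\label{exist}
For every $\epsilon>0$, equations \eqref{f1} and \eqref{f2} have a solution with $K\ge0$ and $0\le H\le H_0:=1+\ln(1+\epsilon)$. It yields a standing wave for the uniform window at $a=Z(\infty)$, $b=\epsilon a$. In this wave $H=A_1-A_2$ and $x=ze^{-K}$.
\end{lemma}
\begin{IEEEproof}
Consider the closed convex set of continuous pairs with $0\le H\le H_0$ and $0\le K\le2H_0$, in the supremum norm. Map a pair to the right-hand sides of \eqref{f2}, with $U,W,Z$ given by \eqref{f1}. Since $U'\ge1$,
\begin{equation}\label{haz}
\frac{e^{-U(v)}}{Z(v)}=\Big(\int_0^ve^{U(v)-U(u)}\,du\Big)^{-1}\le\frac1{e^v-1}.
\end{equation}
As $W\le\epsilon v$, the new $H$ is at most
\[
\int_0^\infty\frac{1-e^{-\epsilon v}}{e^v-1}\,dv=\sum_{j\ge1}\Big(\frac1j-\frac1{j+\epsilon}\Big)\le H_0 .
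\]
For SBB we have $U-v\le H_0v$, so the new $K$ is at most $H_0\pi^2/6\le2H_0$.

Both integrands in \eqref{f2} are bounded by a constant times $v/(e^v-1)$. The map is therefore continuous, by dominated convergence. Its images are uniformly Lipschitz and vanish uniformly at infinity, so they form a relatively compact set. Schauder's theorem gives a fixed point.

Define $t$ by $dt=-dv/Z(v)$. We have $Z(v)\sim v$ as $v\to0$, and $Z(v)\to a\le1$ as $v\to\infty$. So $t$ runs from $-\infty$ to $\infty$ as $v$ decreases from $\infty$ to $0$. Put
\[
z=Z/a,\qquad y=z\phi(H),\qquad x=ze^{-K}.
\]
Then \eqref{f1} gives \eqref{w1} with $V=v$. Moreover $d(\ln z)/dt=-k_1$ and $dH/dt=k_1-k_2$, and for SBB $dK/dt=k_3-k_1$. Since $\ln z$, $H$ and $K$ vanish at $t=-\infty$, we obtain \eqref{w3}.

The $A_j$ are non-decreasing, so $x,y,z$ are non-increasing. Finally $A_1(t)/t\to1$ as $t\to\infty$ and $y\le\phi(H_0)e^{-A_1}$, which gives the required decay.
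\end{IEEEproof}

\begin{theorem}\label{uni}
For the uniform window the following hold.
\begin{enumerate}
\item[(a)] For LM, $\lo(\delta)>\gamma_{\rm LM}(\delta)$ for every $\delta\in(0,1)$.
\item[(b)] For MB, $\hi(\delta)<\gamma_{\rm MB}(\delta)$ for every $\delta\in(0,1)$.
\item[(c)] For SBB, $\lo(\delta)>\gamma_{\rm SBB}(\delta)$ for all sufficiently small $\delta$.
\item[(d)] For SBB, $\hi(\delta)<\gamma_{\rm SBB}(\delta)$ for all $\delta$ sufficiently close to one.
\item[(e)] For LM, both $\lo(\delta)$ and $\hi(\delta)$ equal $(1+o(1))\,\delta/\ln(1/\delta)$ as $\delta\to0$. In contrast, $\gamma_{\rm LM}(\delta)\sim\delta^2$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For (a)--(d), put $\alpha=\gamma(\delta)$ and $\epsilon=(1-\alpha)/\alpha$. The pair $(a_g,b_g)=(\alpha,1-\alpha)/\delta$ satisfies \eqref{curves}. Lemma \ref{exist} gives a wave at a point $(a,b)$ with the same ratio $b/a=\epsilon$. By Theorem \ref{comp},
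\[
a>a_g\ \Longrightarrow\ \lo(\delta)>\gamma(\delta),\qquad\qquad a<a_g\ \Longrightarrow\ \hi(\delta)<\gamma(\delta).
\]

Along the wave, $A_1$ and $A_2$ increase from $0$ to $\infty$, and $dA_2=e^{-W}dA_1$. Let $E$ denote expectation under the probability measure $e^{-U}dv/a$, which is the same measure as $e^{-A_1}dA_1$. Put
\[
\theta=E[e^{-W}]=\int e^{-A_1}\,dA_2 .
\]
The identity $\int_0^\infty e^{-U}U'\,dv=1$ says that
\begin{equation}\label{i1}
aE[\phi(H)]=1 .
\end{equation}
Integration by parts gives $E[H]=\int e^{-A_1}d(A_1-A_2)=1-\theta$. Therefore
\begin{equation}\label{i2}
a(2-\theta)=1\qquad\text{(MB, SBB)}.
\end{equation}

\textit{Parts (a) and (b).} Here $W=\epsilon v$. The identity $\int_0^\infty e^{-U-W}(U'+W')\,dv=1$ becomes
\begin{equation}\label{i3}
aE[e^{-W}\phi(H)]+b\theta=1 .
\end{equation}
Both $e^{-W}$ and $\phi(H)$ are strictly decreasing in $v$, so their covariance is strictly positive. By \eqref{i1}, the first term of \eqref{i3} therefore exceeds $\theta$. Hence
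\begin{equation}\label{key}
\theta<\frac1{1+b}.
\end{equation}

For LM, $E[e^{-W}\phi(H)]=\int e^{-A_2}dA_2=1$. So $a=1-b\theta$, and \eqref{key} gives $a(1+b)>1$. For MB, \eqref{i2} and \eqref{key} give $a\big(2-\frac1{1+b}\big)<1$. Both expressions increase along the ray $b=\epsilon a$, and by \eqref{curves} they equal one at $(a_g,b_g)$. Thus $a>a_g$ for LM and $a<a_g$ for MB.

\textit{Part (c).} By \eqref{i2}, $1/2\le a\le1$. So $b=\epsilon a\to\infty$ as $\delta\to0$. Suppose that $a\le a_g$ along a sequence $\delta\to0$. Since $\theta=2-1/a$, \eqref{curves} gives
\begin{equation}\label{contra}
b\theta\le b_g\,\frac{2-a_g}{2-a_g+b_g}<2 .
\end{equation}
In particular $\theta\to0$. Use $A=A_1$ as the coordinate. For $A\le10$ we have $A_2\le e^{10}\theta$, so $H=A-o(1)$ there.

Since $dt=e^UdA\ge dA$,
\[
U-V=a\int_t^\infty e^{-A}H\,dt\ge\frac12\int_A^\infty e^{-A}H\,dA .
\]
Also $dK=(U-V)\,dA$. So at all points with $A\ge10$, and for small $\delta$,
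\[
K\ge\frac12\int_0^{10}Ae^{-A}H\,dA=1-61e^{-10}-o(1)\ge0.99 .
\]
Next, $d(e^{-U})=ay\,dA$ and $y\le(1+A)e^{-A}$. So at the same points $e^{-U}\ge1-(2+A)e^{-A}\ge0.999$. It follows that, for $A\ge10$,
\[
W=b\int_A^\infty e^{-A-K+U}\,dA\le0.4\,be^{-A}.
\]
Consequently
\[
b\theta\ge b\int_{10}^\infty e^{-A}\exp\big(-0.4\,be^{-A}\big)\,dA=2.5-o(1).
\]
This contradicts \eqref{contra}. So $a>a_g$ for all small $\delta$.

\textit{Part (d).} Now $\epsilon\to0$. By \eqref{f2} and \eqref{haz}, $H=O(\epsilon)$ uniformly in $v$. Hence $U-v=O(\epsilon v)$, $K=O(\epsilon)$ and $W=\epsilon v(1+O(\epsilon))$. The left side of \eqref{haz} is then $(1+O(\epsilon v))/(e^v-1)$. Define
\[
h_0(v)=\int_v^\infty\frac{u\,du}{e^u-1},\qquad h_1(v)=\int_0^vh_0,\qquad h_2(v)=\int_v^\infty\frac{h_1(u)\,du}{e^u-1},\qquad h_3(v)=\int_0^vh_2 .
\]
Substituting in \eqref{f1} and \eqref{f2} gives, in turn,
\[
H=\epsilon h_0+O(\epsilon^2),\quad U=v+\epsilon h_1+O(\epsilon^2v),\quad K=\epsilon h_2+O(\epsilon^2),\quad W=\epsilon v-\epsilon^2h_3+O(\epsilon^3v).
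\]
By \eqref{i2}, $1-a=a(1-\theta)$. Therefore
\[
1-a=\int_0^\infty e^{-U}(1-e^{-W})\,dv=\epsilon-\epsilon^2\int_0^\infty e^{-v}\Big(\frac{v^2}2+h_3+vh_1\Big)dv+O(\epsilon^3).
\]
Changing the order of integration repeatedly gives
\[
\int_0^\infty e^{-v}h_3=\int_0^\infty e^{-v}h_2=\int_0^\infty e^{-v}h_1=\int_0^\infty e^{-v}h_0=\int_0^\infty ve^{-v}\,dv=1
\]
and
\[
\int_0^\infty ve^{-v}h_1\,dv=\int_0^\infty\frac{u\,\big(2-(2+u)e^{-u}\big)}{e^u-1}\,du=4-2\zeta(3).
\]
So $1-a=\epsilon-(6-2\zeta(3))\epsilon^2+O(\epsilon^3)$.

For the geometric window, \eqref{curves} reads $(1-a_g)(2-a_g)=\epsilon a_g(2a_g-1)$. This gives $1-a_g=\epsilon-4\epsilon^2+O(\epsilon^3)$. Since $\zeta(3)>1$, we have $a<a_g$ for small $\epsilon$.

\textit{Part (e).} Take any $\alpha\in(0,1)$ and the LM wave with $\epsilon=(1-\alpha)/\alpha$. Relations \eqref{i1} and \eqref{key} still hold. By \eqref{i1} and integration by parts,
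\[
\frac1a=\int e^{-A_2}\,dA_1=1+\int He^{-A_2}\,dA_2\le1+H_0=2+\ln\frac1\alpha .
\]
By \eqref{key} and Jensen's inequality,
\[
\frac1{\epsilon a}>\theta=\int e^{-H}e^{-A_2}\,dA_2\ge e^{1-1/a}.
\]
Hence $1/a>1+\ln\epsilon-\ln(2+\ln(1/\alpha))$. The two bounds show that $1/a\sim\ln(1/\alpha)$ as $\alpha\to0$.

Now take $\alpha=C\delta/\ln(1/\delta)$ with $C>0$ fixed. Then $\alpha/a=(1-\alpha)/b\sim C\delta$ as $\delta\to0$. For small $\delta$, Theorem \ref{comp} gives $\lo(\delta)>\alpha$ if $C<1$, and $\hi(\delta)<\alpha$ if $C>1$. The relation $\gamma_{\rm LM}(\delta)\sim\delta^2$ follows from the formula for $\gamma_{\rm LM}$.
\end{IEEEproof}

Theorems \ref{geo} and \ref{uni}, with the definitions of $\lo$ and $\hi$, give a statement about fixed degrees.

\begin{corollary}
Let $\delta\in(0,1)$. For SBB, assume that $\delta$ is sufficiently close to $0$ or to $1$. For each of the three algorithms there is $\eta>0$ with the following property. For every sufficiently large $d_v$, with $d_c=\lceil d_v/\delta\rceil$, the thresholds $\alpha^*(d_v,d_c,w)$ of the two windows differ by at least $\eta$ for all large $w$. In particular, no quantity computed from the uncoupled $(d_v,d_c)$ ensemble alone is the limiting coupled threshold for both windows.
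\end{corollary}

\section{Numerical Values and Discussion}\label{num}
Table \ref{tab} evaluates the formulas of Theorem \ref{geo}. At compression ratio $1/2$, the thresholds of LM, MB and SBB on uncoupled $(3,6)$ graphs are about $0.17$, $0.21$ and $0.26$ \cite{ZP12}. At compression ratio $5/6$, SBB with the geometric window approaches density $2/3$, which is $1.25$ measurements per non-zero element. On uncoupled $(5,6)$ graphs, the Genie decoder of \cite{EBL10}, which knows the support, reaches only $0.5509$.

\begin{table}[!h]
\caption{Limiting success thresholds for the geometric window}
\label{tab}
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
$\delta$ & $1/4$ & $1/2$ & $3/4$ & $5/6$\\
\hline\hline
LM & 0.0522 & 0.1910 & 0.4243 & 0.5348\\
\hline
MB & 0.1409 & 0.3170 & 0.5443 & 0.6403\\
\hline
SBB & 0.1464 & $1/3$ & 0.5698 & $2/3$\\
\hline
\end{tabular}
\end{table}

The proofs show why the shape matters. The quantities $U$ and $W$ are the mean numbers of unverified non-zero and zero neighbors of a check node. With the geometric window they stay proportional across the front, and for LM and MB this gives $\theta=1/(1+b)$. With the uniform window the zeros are cleared earlier, which gives the strict inequality \eqref{key}. The same inequality helps LM and hurts MB.

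We have not obtained an explicit bound on the degrees at which the gaps appear. We also do not claim that either window is optimal. Finding the best window for each algorithm remains open.

\appendices
\section{Proof of Lemma \ref{approx}}
We refer to the two parts of the lemma as case $+$ and case $-$. All asymptotics are for $d\to\infty$ and are uniform in $s$ and $t$. Put $\lambda=(\ln d)^2$ and define $r$ by $G(r)=\lambda$. For both windows and large $d$, we have $2r<u_d$ and
\begin{equation}\label{r}
G(2r)\le\lambda^2,\qquad G(u-r)\ge G(u)/\lambda\ \ (u\ge u_d),\qquad g(u+r)\le\lambda g(u)\ \ (u>0).
\end{equation}
The symbols $U,V,W,k_j,A_j$ refer to the standing wave. For the clipped profile, put
\[
(\tilde U,\tilde V,\tilde W)=(d_c-1)(p,p',q),\qquad \tilde A_j(s)=\int\kappa_j(s-u)\,g_d(u)\,du .
\]

\textit{\textbf{A.1. Inputs of the check nodes.}}
We have $(d_c-1)/(d-1)\to1/\delta$, and the term $\pm d^{-2}$ changes $\tilde U$ by $O(1/d)$. In case $+$, the bound $g_d\le g$ gives $\tilde U\le U+O(1/d)$.

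In case $-$, we have $\tilde U(t)\ge a\int y(t+u)g_d(u)\,du-O(1/d)$. For $t\ge-r$, the decay of $y$ together with \eqref{gd} and \eqref{r} gives
\[
\int y(t+u)(g-g_d)(u)\,du\le de^{-d}+\int_{u_d}^\infty e^{-cG(u)/\lambda}g(u)\,du=O(1/d).
\]
So $\tilde U\ge U-O(1/d)$ for $t\ge-r$. Since $x,z\le y$, the same bounds hold for $\tilde V$ and $\tilde W$.

\textit{\textbf{A.2. Outputs of the check nodes.}}
For $i\in\{0,1\}$ we have the standard estimate
\[
\sup_{0\le v\le N}(1+v)\,\big|(1-v/N)^{N-i}-e^{-v}\big|=O(1/N).
\]
Hence $\kappa_j$ differs by $O(1/d)$ from the formula for $k_j$ evaluated at $(\tilde U,\tilde V,\tilde W)$. These formulas are Lipschitz and non-increasing in each argument on the convex set $0\le V\le U$, $W\ge0$. So for $t\ge-r$,
\[
\kappa_j\ge k_j-O(1/d)\ \ \text{in case }+,\qquad\qquad \kappa_j\le k_j+O(1/d)\ \ \text{in case }- .
\]

\textit{\textbf{A.3. Check nodes with $t<-r$.}}
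We have $U(t)\ge ay(0)G(-t)$ and $k_j\le2e^{-U/2}$. Since $g$ is non-decreasing, \eqref{r} gives, for $s\le r$,
\[
\int_{t<-r}k_j(t)\,g(s-t)\,dt\le2\lambda\int_r^\infty e^{-ay(0)G(u)/2}g(u)\,du=o(1).
\]
In case $-$, the function $\tilde U$ is non-increasing, so $\tilde U(t)\ge ay(0)\lambda-1$ for $t<-r$. There $\kappa_j\le(1+\tilde U)e^{-\tilde U/2}=o(1/d)$. As $\int g_d=d-1$, these check nodes also contribute $o(1)$ to $\tilde A_j$.

\textit{\textbf{A.4. Variable nodes with $s\le r$.}}
The check nodes with $t\ge-r$ correspond to $u=s-t\le2r$. On this range $g$ has mass at most $\lambda^2$, and $g-g_d$ has mass at most $de^{-d}$. With A.2 and A.3 we get $A_j(s)\le\lambda^2+1$ and, for some $\xi_d\to0$,
\[
\tilde A_j(s)\ge\max\{A_j(s)-\xi_d,\,0\}\ \ \text{in case }+,\qquad\qquad \tilde A_j(s)\le A_j(s)+\xi_d\ \ \text{in case }- .
\]
By monotonicity, we may substitute these bounds for $\tilde A_j=(d-1)\av{\kappa_j}$ in the formulas for the image. They are $O(\lambda^2)=o(\sqrt d)$, so those formulas agree with the ones in \eqref{w3} up to a factor $1+o(1)$. The logarithms of the formulas in \eqref{w3} are Lipschitz on the set $A_2\le A_1$. Hence, for $s\le r$,
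\[
\tilde f^+\le(1+o(1))f,\qquad\qquad \tilde f^-\ge(1-o(1))f .
\]
Since $\eta$ is fixed, both claims hold on this range.

\textit{\textbf{A.5. Variable nodes with $s>r$.}}
Here $f(s)\le f(r)\le e^{-c\lambda}=o(d^{-2})$. The image of a non-increasing profile is non-increasing, so in case $+$ we have $\tilde f^+(s)\le\tilde f^+(r)=o(d^{-2})$, while $f^+\ge d^{-2}$. In case $-$ we have $f^-(s)+d^{-2}/2<0\le\tilde f^-(s)$. This completes the proof.\hfill$\blacksquare$

\end{document}
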